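# The cost of adjustment in asynchronous functional linear regression: minimax detection boundaries with multiple functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Longitudinal imaging studies ask which brain regions are associated with a clinical score once the other regions are accounted for, although scans and scores are recorded at different times. We find the minimax detection boundary, up to constants, for the functional linear model with $p$ functional covariates, $n$ subjects, and $M$ scans and $L$ responses per subject. We assume independent random visit times, strictly exogenous errors, coefficients in a Sobolev-type ball, and well-conditioned sub-Gaussian covariates, each $H$-Hölder in time in mean square. The number $p$ is fixed or obeys an explicit polynomial growth condition. If $M\ge2$ and $L=O(M)$, the boundary for one covariate is

$$n^{-2k/(4k+1)}+\Big(\frac{p^{1/(2H)}}{nLM}\Big)^{k/(2k+a/H)},$$

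where $a$ and $k$ are the usual spectral indices. The first term is the boundary for synchronous data and does not involve $p$. With bounded numbers of visits the second term dominates, so adjustment divides the effective sample size by $p^{1/(2H)}$. In that regime all $p$ covariates can be tested simultaneously at no further cost in rate. We also find the boundary for an adjusted test with a single scan per subject. The optimal tests take the smoothness indices and class constants as known.

**KEYWORDS**
asynchronous longitudinal functional data, detection boundary, instrumental variable, minimax lower bound, multiple testing, reproducing kernel Hilbert space

## 1 | INTRODUCTION

In the Alzheimer's Disease Neuroimaging Initiative (ADNI), brain images and cognitive scores follow different schedules. Li et al. (2023) analyzed 770 participants with up to 6 scans and up to 13 cognitive examinations each. Every scan yields a volumetric curve for each of 87 regions. Fitting one region at a time, they found 21 regions associated with cognition. A region can, however, inherit such an association from other regions with which it is correlated. We ask how large a region's own effect must be for a valid test to find it, and how much of that size is due to the mismatch in time.

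We study the model

$$Y_{ij}=\sum_{r=1}^p\int_0^1X_{ir}(T_{ij},u)\beta_r(u)\,du+\epsilon_{ij},\qquad j=1,\dots,L, \tag{1}$$

for independent and identically distributed subjects $i=1,\dots,n$. The curves $X_{i1},\dots,X_{ip}$ are observed only at scan times $S_{i1},\dots,S_{iM}$, and all times lie in $[0,1]$. For a group $G\subset\{1,\dots,p\}$, the null hypothesis is that $\beta_r=0$ for all $r\in G$. The other coefficients are unknown nuisance parameters.

Most methods for asynchronous data give weight to responses and covariates that are close in time. Cao et al. (2015) developed this approach for scalar covariates, Liu et al. (2023) for mixed designs, and Li et al. (2022) for functional and scalar covariates together. Şentürk et al. (2013) worked with pooled covariance functions, and Chang et al. (2023) imputed a scalar covariate process from its principal components. The closest work is Li et al. (2023). For $p=1$ and bounded numbers of visits, their penalized likelihood ratio test detects alternatives of size $n^{-2k/(6k+1)}$. They give no lower bound, and they name multiple functional covariates and panels with many visits as open problems.

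For synchronous data with one functional covariate, the detection boundary is $n^{-2k/(4k+1)}$ (Hilgert et al., 2013; Shang & Cheng, 2015). Xue and Yao (2021) test subsets of many synchronous functional covariates. Sparse-to-dense transitions are known for testing a mean function (Mostafaiy & Dawood, 2026) and for estimating a slope when curves are sampled discretely in $u$ (Yan & Yao, 2026). Related instrumental variable problems are studied by Johannes (2016), Breunig and Chen (2020) and Seo (2026). We know of no published detection boundary for model (1), even when $p=1$.

We make four contributions, all under Assumptions 1–5 and the growth condition (3) below.

- **The boundary.** For $M\ge2$ and $L=O(M)$, we obtain matching upper and lower bounds in $n,p,L,M$ and the size of the tested group, with no logarithmic gap. They give the number of visits at which asynchrony stops mattering.
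- **The cost of adjustment.** Adjusting for well-conditioned covariates does not change the synchronous rate. With sparse asynchronous visits it costs a factor $p^{1/(2H)}$ in sample size. Adjusting for even one functional covariate rules out uniform root-$n$ estimation of a scalar effect.
- **Multiplicity.** With sparse visits and at least two scans, testing all $p$ covariates with familywise error control has the same rate as testing one. No factor $\log p$ appears.
- **The second scan.** We find the boundary for $M=1$ when at least half of the covariates are nuisance. For bounded $L$ it is polynomially slower than with two scans.

Section 2 constructs the estimator, and Section 3 gives the assumptions and its properties. Section 4 presents the tests and the lower bounds, and Section 5 discusses limitations. All proofs are in the Supporting Information at the end of the paper.

## 2 | RKHS-BASED ESTIMATION

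### 2.1 | RKHS and designs

Let $e_1,e_2,\dots$ be a known orthonormal basis of $L^2[0,1]$. Put $\mathcal S_d=\operatorname{span}(e_1,\dots,e_d)$ and $\mathcal S_0=\{0\}$. For $m>1/2$, let $\|f\|_{\mathcal H}^2=\sum_\nu\nu^{2m}\langle f,e_\nu\rangle^2$. When the $e_\nu$ are the eigenfunctions of the Sobolev kernel of order $m$, this is an equivalent norm on the Sobolev reproducing kernel Hilbert space (RKHS).

We write $\|\cdot\|$ for the $L^2$ norm of a function and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm. For a random variable, $\|Z\|_J=(E|Z|^J)^{1/J}$. We drop the subject index and put $\langle X(t),f\rangle=\sum_r\langle X_r(t),f_r\rangle$ for $f=(f_1,\dots,f_p)$.

The assumptions involve constants $a>1/2$, $H\in(0,1]$ and $\kappa\ge8$. Set $k=m+a$, and let $g$ be the total number of covariates under test. Define

$$\eta_0=\Big(\frac{\sqrt g}{n}\Big)^{\frac{2k}{4k+1}},\qquad
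\eta_A=\Big(\frac{p^{1/(2H)}}{nLM}\Big)^{\frac{k}{2k+a/H}},\qquad
\eta_B=\Big(\frac{\sqrt g\,p^{1/(2H)}}{nL}\Big)^{\frac{2k}{4k+1+(k+a)/H}}. \tag{2}$$

We consider three designs, each with its own rate $\eta$.

| Design | Visits | $\eta$ |
|---|---|---|
| A: repeated scans | asynchronous, $M\ge2$, $1\le L\le\kappa M$ | $\max(\eta_0,\eta_A)$ |
| B: one scan | asynchronous, $M=1$, $L\ge1$ | $\max(\eta_0,\eta_B)$ |
| C: synchronous | $L=M$, $T_j=S_j$ | $\eta_0$ |

The numbers $p,g,L,M$ may depend on $n$. For the upper bounds we require, for some fixed $\delta\in(0,1]$,

$$p\,\eta^{2-1/k}\le n^{-\delta}. \tag{3}$$

For fixed $p$ and small enough $\delta$, this holds for all large $n$. In Design A with bounded $L$ and $M$, it allows $p\le n^{\varsigma}$ for any $\varsigma<2H(2k-1)/(4kH+2k+2a-1)$.

### 2.2 | Estimation

With two scans, one can serve as an instrument for the other. The covariance of a scan with a response equals the covariance of that scan with a second scan at the response time, applied to $\beta$. The estimating equation therefore has no smoothing bias at any bandwidth. A wide bandwidth, however, gives a weak instrument in directions where the curves change quickly. We learn those directions from the scans and use narrow bandwidths only there.

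Using other occasions as instruments goes back at least to Griliches and Hausman (1986). Yan and Yao (2026) also estimate an operator from distinct within-subject pairs. Ordering directions by their speed is the idea of slow feature analysis (Wiskott & Sejnowski, 2002).

Divide $[0,1]$ into $N$ equal cells. Let $K_N(s,t)=N$ if $s$ and $t$ share a cell, and $0$ otherwise. Put $d=\lceil\eta^{-1/k}\rceil$, $q=pd$, $\tau=n^{-\delta/4}$ and $J_0=\lceil2/\delta\rceil$. Split the subjects into $4+4J_0$ folds of equal size, discarding any remainder.

**Step 1 (scores).** Let $\hat V_r(f)$ be the average of $\langle X_r(S_1),f\rangle^2$ over fold 1. Choose a $\hat V_r$-orthonormal basis $\psi_{r1},\dots,\psi_{rd}$ of $\mathcal S_d$, and put $\xi(t)=(\langle X_r(t),\psi_{r\nu}\rangle)_{r,\nu}\in\mathbb R^q$. The target $\theta\in\mathbb R^q$ consists of the coordinates, in these bases, of the $L^2$ projections of the $\beta_r$ onto $\mathcal S_d$.

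**Step 2 (bandwidths, Design A only).** Let $D$ be a sufficiently large integer depending only on $\kappa$ and $H$. Put

$$\omega=(pd^{2a})^{1/(2H)},\qquad N_\ell=2^\ell DLM,\qquad \ell^*=\min\{\ell\ge0:N_\ell\ge D\omega\}.$$

Let $\check\Gamma_\ell$ be the average over fold 2 of

$$\frac1{2M(M-1)}\sum_{j\ne j'}K_{N_\ell}(S_j,S_{j'})\{\xi(S_j)-\xi(S_{j'})\}\{\xi(S_j)-\xi(S_{j'})\}^\top. \tag{4}$$

Solve the semidefinite program

$$\hat\Lambda\in\arg\min\big\{\operatorname{tr}\Lambda:\ \Lambda\succeq0,\ \ \check\Gamma_\ell\preceq N_\ell^{-2}\Lambda+\tau I\ \text{ for all }\ell<\ell^*\big\}. \tag{5}$$

Assign an eigenvector of $\hat\Lambda$ with eigenvalue $\lambda$ to the smallest level $\ell\le\ell^*$ with $N_\ell\ge D\sqrt\lambda$, or to $\ell^*$ if there is none. Let $\Pi_\ell$ be the orthogonal projection onto the span of the eigenvectors of level $\ell$.

**Step 3 (visit weights, Designs A and B).** Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. On each bin, let $\hat w$ be the number of fold 3 subjects with $S_1$ in the bin, divided by the number with $T_1$ in the bin.

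**Step 4 (moments).** Each subject contributes a vector $\mathbf b$ and a matrix $\mathbf A$. In Design A,

$$\begin{aligned}
\mathbf b&=\frac1{LM}\sum_{\ell=0}^{\ell^*}\sum_{j,j'}K_{N_\ell}(S_j,T_{j'})\,\hat w(T_{j'})\,\Pi_\ell\xi(S_j)Y_{j'},\\
\mathbf A&=\frac1{M(M-1)}\sum_{\ell=0}^{\ell^*}\sum_{j\ne j'}K_{N_\ell}(S_j,S_{j'})\,\Pi_\ell\xi(S_j)\xi(S_{j'})^\top .
\end{aligned}$$

In Design B, with $N=\lceil(pd^{a+k})^{1/(2H)}\rceil$, we use the kernel-weighted normal equations of Cao et al. (2015):

$$(\mathbf b,\mathbf A)=\frac1L\sum_jK_N(S_1,T_j)\,\hat w(T_j)\,\big(\xi(S_1)Y_j,\ \xi(S_1)\xi(S_1)^\top\big).$$

In Design C, $(\mathbf b,\mathbf A)=(\xi(S_1)Y_1,\ \xi(S_1)\xi(S_1)^\top)$. Let $\check A$ be the average of $\mathbf A$ over fold 4.

**Step 5 (solution).** Start from $\vartheta_0=0$. With $(\bar{\mathbf b}_j,\bar{\mathbf A}_j)$ the averages over a fresh fold, set

$$\vartheta_j=\vartheta_{j-1}+\check A^{-1}(\bar{\mathbf b}_j-\bar{\mathbf A}_j\vartheta_{j-1}),\quad j=1,\dots,J_0,\qquad \hat\theta=\vartheta_{J_0}. \tag{6}$$

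Run this step four times on disjoint folds to obtain $\hat\theta^{(1)},\dots,\hat\theta^{(4)}$. If any step is undefined, set the estimates to zero.

## 3 | ASYMPTOTIC PROPERTIES

We take the process $X$ to be jointly measurable. The visit times are not sorted.

**Assumption 1.** The scan times are independent with density $\pi$. In Designs A and B, the response times are independent with density $\pi'$ and are independent of the scan times. All times are independent of $X$. Both densities are unknown, are $\kappa$-Lipschitz, and take values in $[\kappa^{-1},\kappa]$.

**Assumption 2.** $E(\epsilon_j\mid X,\text{times})=0$, $\ E(\epsilon_j^4\mid\text{times})\le\kappa^4$, and $\sum_r\|\beta_r\|_{\mathcal H}^2\le\kappa$.

The errors may be arbitrarily correlated within a subject. In particular, they may contain a random intercept and measurement noise. Next, define $V_r(f)=\int E\langle X_r(t),f\rangle^2\pi(t)\,dt$.

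**Assumption 3.** For every $r$ and every integer $\nu\ge1$,

$$V_r(f)\ge\kappa^{-1}\nu^{-2a}\|f\|^2\ \text{ for }f\in\mathcal S_\nu,\qquad V_r(f)\le\kappa\nu^{-2a}\|f\|^2\ \text{ for }f\perp\mathcal S_{\nu-1}.$$

**Assumption 4.** For every $f=(f_1,\dots,f_p)$ and every integer $J\ge2$,

$$\int E\langle X(t),f\rangle^2\pi(t)\,dt\ge\kappa^{-1}\sum_rV_r(f_r),\qquad \sup_t\|\langle X(t),f\rangle\|_J^2\le\kappa J\sum_rV_r(f_r).$$

**Assumption 5.** For every $r,s,t$, $\ E\|X_r(t)-X_r(s)\|^2\le\kappa|t-s|^{2H}$.

Assumption 3 does not require the $e_\nu$ to be principal components. By the min–max principle, it makes the eigenvalues of $V_r$ relative to $\|\cdot\|_{\mathcal H}^2$ of order $\nu^{-2k}$, so $k$ has the same meaning as in Li et al. (2023). Assumption 4 gives sub-Gaussian tails and excludes collinearity, uniformly in $p$. Assumption 5 is imposed on each covariate separately. It holds with $H=1$ when the covariance has a bounded mixed second derivative in time, and with $H=1/2$ for exponential temporal correlation.

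Let $\mathcal P$ be the class of models satisfying Assumptions 1–5. Constants $c,C$ depend only on $(m,a,H,\kappa,\delta)$ unless stated otherwise. For a vector in $\mathbb R^q$, the subscript $G$ selects the coordinates of the covariates in $G$.

**Theorem 1.** *Consider Design A, B or C, and suppose that (3) holds. With probability tending to one uniformly over $\mathcal P$, folds 1–4 are such that $V_r/2\le\hat V_r\le2V_r$ on $\mathcal S_d$ for every $r$ and, conditionally on these folds,*

$$|E\hat\theta-\theta|\le C\eta,\qquad \sum_{G\in\mathcal G}\|\operatorname{cov}(\hat\theta_G)\|_F^2\le C\eta^4$$

*for every family $\mathcal G$ of disjoint groups of total size $g$.*

The difficulty of testing is governed by the Frobenius norm of the covariance. In Design A, the contribution of the narrow bandwidths to its square is controlled by $\operatorname{tr}\hat\Lambda$, which is why (5) minimizes a trace.

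## 4 | HYPOTHESIS TESTING

We measure the effect of a group by $\Delta_G=\{\sum_{r\in G}V_r(\beta_r)\}^{1/2}$. Fix $\alpha\in(0,1/2)$. The *detection boundary* $\eta_G^*$ is the infimum of all $\rho>0$ for which some test of

$$H_0:\Delta_G=0\qquad\text{versus}\qquad H_1:\Delta_G\ge\rho$$

has both error probabilities at most $\alpha$ throughout $\mathcal P$. We reject the null hypothesis for $G$ when

$$\max\big\{\hat\theta_G^{(1)\top}\hat\theta_G^{(2)},\ \hat\theta_G^{(3)\top}\hat\theta_G^{(4)}\big\}>c_\alpha\eta^2. \tag{7}$$

**Theorem 2.** *Consider Design A, B or C, and suppose that (3) holds. Let $\mathcal G$ be a family of disjoint groups of total size $g$. There are constants $c_\alpha,C_\alpha,n_0$, depending only on $(m,a,H,\kappa,\delta,\alpha)$, such that for $n\ge n_0$ and every model in $\mathcal P$, with probability at least $1-\alpha$:*

1. *rule (7) rejects no $G\in\mathcal G$ with $\Delta_G=0$, and*
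2. *it rejects every $G\in\mathcal G$ with $\Delta_G\ge C_\alpha\eta$.*

The matching lower bound needs no growth condition.

**Theorem 3.** *Let $|G|=g$. In Design B, suppose also that $g\le p/2$. Then, in each design, $\eta_G^*\ge c\min(1,\eta)$, where $c>0$ depends only on $(m,a,H,\alpha)$. The bound already holds for Gaussian models with uniform visit times.*

**Corollary 1.** *Let $|G|=g$ and suppose that (3) holds. For large $n$,*

$$\eta_G^*\asymp\begin{cases}\eta_0+\eta_A&\text{in Design A},\\ \eta_0+\eta_B&\text{in Design B, if }g\le p/2,\\ \eta_0&\text{in Design C}.\end{cases}$$

The factor $p^{1/(2H)}$ comes from a weak common signal. Each adjustment covariate can carry a small amount of the same rapidly varying process and still satisfy Assumption 5. A contrast between the tested covariate and a normalized sum of the others can then equal that process. The contrast has unit variance at every time, so synchronous data identify its coefficient easily. But it decorrelates within time of order $1/\omega$, so few asynchronous pairs carry information about it.

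In Design A with bounded $L$ and $M$, we have $\eta_0\le C\eta_A$ for every $g\le p$, because $\sqrt g\le p^{1/(2H)}$ and $a/H>1/2$. Testing one covariate, testing the global null, and testing all $p$ covariates separately with familywise error control therefore share the rate $(p^{1/(2H)}/n)^{k/(2k+a/H)}$.

For a panel in Design A with $g=1$, Corollary 1 shows that the synchronous rate is attainable if and only if

$$LM\gtrsim p^{1/(2H)}\,n^{(2a/H-1)/(4k+1)}.$$

Table 1 gives an example. Our assumptions differ from those of Li et al. (2023), who allow a general joint visit intensity. For $p=1$ and $H=1$, the upper bounds in both Designs A and B are polynomially smaller than their rate, because $a<k$.

**TABLE 1** Testing one covariate with $m=2$, $a=1$, $H=1$ and bounded numbers of visits, under (3)

| Setting | Rate | Status |
|---|---|---|
| Li et al. (2023), $p=1$ | $n^{-6/19}$ | upper bound |
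| One scan, $p\ge2$ | $(\sqrt p/n)^{6/17}$ | minimax |
| Repeated scans | $(\sqrt p/n)^{3/7}$ | minimax |
| Synchronous | $n^{-6/13}$ | minimax |

The loss also affects scalar effects that are adjusted for images. Linear functionals in nonparametric instrumental regression can fail to be root-$n$ estimable for a related reason (Severini & Tripathi, 2012).

**Corollary 2.** *Consider Design A with $p\ge2$, bounded $L$ and $M$, and (3). Replace the first covariate by a time-constant scalar $X_1$ with coefficient $\beta_1\in\mathbb R$. For this covariate, read all norms as absolute values and replace Assumption 3 by $\kappa^{-1}\le EX_1^2\le\kappa$. Then*

$$\eta^*_{\{1\}}\asymp(p^{1/(2H)}/n)^{k/(2k+a/H)}.$$

*In particular, no estimator of $\beta_1$ is uniformly root-$n$ consistent, even when $p=2$.*

## 5 | DISCUSSION

The results bear on study design. In a sparse study, a second scan improves the exponent for an adjusted test, whereas any bounded number of extra responses does not. Within Design A, visits matter only through the product $LM$. The value of that product needed to match synchronous data grows with the number of regions in the model.

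These are worst-case rates, and particular covariance structures can be easier. The threshold in (7) depends on the class constants and is conservative. We have not developed an adaptive or asymptotically exact calibration, and we report no numerical study. We do not determine the boundary in general when $L\gg M\ge2$, when $p$ violates (3), or when $g>p/2$ in Design B. Dependence between the two visit schedules and feedback from the errors to later covariates are outside our assumptions.

## SUPPORTING INFORMATION

### S1 | Preliminary lemmas

In Sections S1–S3, "with high probability" means with probability tending to one uniformly over $\mathcal P$. Expectations over a fold are conditional on the earlier folds. By (2) and (3), we have $n^{-2k/(4k+1)}\le\eta\le1$ and $\eta^{-1/k}\le d\le2\eta^{-1/k}$, and

$$\sqrt{gd}\le Cn\eta^2,\qquad q\eta^2\le2n^{-\delta},\qquad n^{-1/2}\log^2n\le C\eta. \tag{S1}$$

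**Lemma 1.** *Let $1\le\bar\sigma\le Cn\eta^2$. Suppose a random $q\times q$ matrix $Z$ satisfies $\|u^\top Zv\|_J\le C_J\bar\sigma^{1-1/J}$ for all unit $u,v$ and integers $J\ge2$. Then the average $\bar Z$ of independent copies over one fold satisfies*

$$P(\|\bar Z-EZ\|>\tau)\le Cn^{-\delta/4}\log n.$$

*Proof.* We may assume $EZ=0$. For independent centered $q\times q$ matrices, the main theorem of Tropp (2016) gives

$$\Big(E\Big\|\sum Z_i\Big\|^2\Big)^{1/2}\le(c_q\mathsf v)^{1/2}+c_q\big(E\max_i\|Z_i\|^2\big)^{1/2},$$

where $c_q=4(1+2\lceil\log2q\rceil)$ and $\mathsf v=\max(\|\sum EZ_iZ_i^\top\|,\|\sum EZ_i^\top Z_i\|)$.

The case $J=2$ of the hypothesis gives $\mathsf v\le Cnq\bar\sigma$. Bounding the operator norm by the Frobenius norm gives $(E\max_i\|Z_i\|^2)^{1/2}\le C_Jn^{1/J}q\bar\sigma$. By (S1), $q\bar\sigma/n\le Cn^{-\delta}$. Taking $J=J_0$ yields $E\|\bar Z\|\le Cn^{-\delta/2}\log n$. Markov's inequality completes the proof. ∎

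Write $U(t)=\langle X(t),\beta\rangle$, $R(t)=U(t)-\theta^\top\xi(t)$ and $\Sigma=\int E\{\xi(t)\xi(t)^\top\}\pi(t)\,dt$.

**Lemma 2.** *With high probability, $V_r/2\le\hat V_r\le2V_r$ on $\mathcal S_d$ for all $r$. On this event,*

$$\|v^\top\xi(t)\|_J^2\le2\kappa J|v|^2,\qquad\Sigma\succeq(2\kappa)^{-1}I,\qquad E|\xi(t)-\xi(s)|^2\le2\kappa^2pd^{2a}|t-s|^{2H}, \tag{S2}$$

$$|\theta|\le C,\qquad\|U(t)\|_4\le C,\qquad\|R(t)\|_2\le C\eta,\qquad\Delta_G\le\sqrt2\,|\theta_G|+\kappa\eta. \tag{S3}$$

*Proof.* Let $\xi^0$ be the score vector in $V_r$-orthonormal bases of $\mathcal S_d$. By Assumption 4, Lemma 1 applies to $\xi^0(S_1)\xi^0(S_1)^\top$ with $\bar\sigma=1$. Its diagonal blocks give the first claim. The first two bounds in (S2) then follow from Assumption 4.

If $f\in\mathcal S_d$ and $\hat V_r(f)=1$, then $\|f\|^2\le2\kappa d^{2a}$ by Assumption 3. Hence the $r$th block of $\xi(t)-\xi(s)$ has squared norm at most $2\kappa d^{2a}\|X_r(t)-X_r(s)\|^2$. Assumption 5 gives the third bound.

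Let $\beta_r^\perp$ be the component of $\beta_r$ orthogonal to $\mathcal S_d$. By Assumptions 2 and 3, $\sum_rV_r(\beta_r^\perp)\le\kappa^2d^{-2k}\le\kappa^2\eta^2$. Also $V_r(f)\le\kappa\|f\|^2$ for all $f$. With Assumption 4 and the triangle inequality, these give (S3). ∎

**Lemma 3.** *Let $h:[0,1]\to\mathbb R^q$ be bounded and independent of fold 3. With high probability, $(2\kappa^2)^{-1}\le\hat w\le2\kappa^2$ and*

$$\Big|\int h\,(\hat w\pi'-\pi)\Big|\le Cn^{-1/2}\log n\ \sup_t|h(t)|.$$

*Proof.* Write the empirical frequencies of bin $I$ as $\pi(I)(1+x_I)$ and $\pi'(I)(1+x_I')$. By Bernstein's inequality and a union bound, $\max_I(x_I^2+x_I'^2)\le Cn^{-1/2}\log n$ with high probability. This gives the bounds on $\hat w$. Since the densities are Lipschitz, uniformly over the bins,

$$\hat w\pi'-\pi=(x_I-x_I')\pi+O(n^{-1/2}\log n)\quad\text{on }I.$$

Each of $\sum_Ix_I\int_Ih\pi$ and $\sum_Ix_I'\int_Ih\pi$ is a centered average of independent vectors of norm at most $\kappa^2\sup|h|$. Its second moment is at most $Cn^{-1}\sup|h|^2$, and Chebyshev's inequality applies. ∎

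**Lemma 4.** *In Designs A and B, let $W_1$ be the average of $K_N(S_j,T_{j'})$ over all pairs. Let $W_2$ be the average of $K_N(S_j,S_{j'})$ over $j\ne j'$. Then:*

1. *$EW_1^2\le C\{1+N/(LM)\}$;*
2. *if $M=1$, then $EW_1^J\le C_J(1+N/L)^{J-1}$;*
3. *if $2\le M\le N$, then $EW_2^J\le C_J(1+N/M^2)^{J-1}$.*

*Proof.* Expand the $J$th power. Regard the $J$ pairs in a term as the edges of a graph on the times that occur in it. If the graph has $n_v$ vertices and $n_c$ components, the term has expectation at most $N^J(\kappa/N)^{n_v-n_c}$.

In part 1, $LM$ terms have $n_v-n_c=1$ and the others have $n_v-n_c=2$.

In part 2, at most $C_JL^i$ terms involve $i$ distinct response times. They contribute at most $C_J(N/L)^{J-i}$, where $1\le i\le J$.

In part 3, at most $C_JM^{n_v}$ terms have given $(n_v,n_c)$. Since $n_v\ge2n_c$ and $M\le N$, we have $M^{n_v}N^{n_c-n_v}\le(M^2/N)^{n_c}$. These terms contribute at most $C_J(N/M^2)^{J-n_c}$, where $1\le n_c\le J$. ∎

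### S2 | The estimating equation

In Designs B and C put $\ell^*=0$ and $\Pi_0=I$. Let $\sigma=1+N/L$ in Design B and $\sigma=1$ otherwise. Write $A=E\mathbf A$ and $q_\ell=\operatorname{rank}\Pi_\ell$.

**Proposition 1.** *With high probability over folds 1–3, the following hold.*

*(a) $v^\top Av\ge c|v|^2$ for all $v$, and $|E\mathbf b-A\theta|\le C\eta$.*

*(b) For unit $u$ in the range of $\Pi_\ell$, unit $v$ and integers $J\ge2$,*

$$\|u^\top\mathbf b\|_2^2\le C2^\ell\sigma,\qquad\|u^\top\mathbf Av\|_J\le C_J(2^\ell\sigma)^{1-1/J}.$$

*(c) $\sigma^2\big(gd+4^{\ell^*}+\sum_{\ell\ge1}4^\ell q_\ell\big)\le Cn^2\eta^4$.*

*Proof.* We work on the events of Lemmas 2 and 3, with the function $h$ specified below.

**Part (b).** Condition on the times. By (S2), (S3) and the Cauchy–Schwarz inequality, each product $u^\top\xi(S_j)Y_{j'}$ has bounded second moment. Likewise, each product $u^\top\xi(S_j)\,v^\top\xi(S_{j'})$ has bounded $J$th moment. Apply Minkowski's inequality conditionally, and then Lemma 4. In Design A we use $M\le N_\ell\le\kappa D2^\ell M^2$. The same argument shows that the matrix (4) satisfies the moment hypothesis of Lemma 1 with $\bar\sigma=2^\ell$.

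**Design A, part (c).** Since $\eta\ge\eta_A$,

$$\frac{\omega}{LM}\le C\frac{p^{1/(2H)}}{LM}\eta^{-a/(kH)}\le Cn\eta^2. \tag{S4}$$

Hence $2^{\ell^*}\le\max\{1,2\omega/(LM)\}\le Cn\eta^2$ and $\ell^*\le C\log n$. Put $\Gamma_\ell=E\check\Gamma_\ell$. By Lemma 1 and a union bound, with high probability $\|\check\Gamma_\ell-\Gamma_\ell\|\le\tau$ for all $\ell<\ell^*$. By (S2) and $EK_N(S_1,S_2)\le\kappa$,

$$\operatorname{tr}\Gamma_\ell\le\kappa^3(\omega/N_\ell)^{2H}. \tag{S5}$$

We claim that some $\Lambda_0\succeq0$ satisfies $\operatorname{tr}\Lambda_0\le C\omega^2$ and $\Gamma_\ell\preceq N_\ell^{-2}\Lambda_0$ for all $\ell<\ell^*$.

If $H<1$, take $\Lambda_0=\sum_{\ell<\ell^*}N_\ell^2\Gamma_\ell$. The trace bound follows from (S5) by summing a geometric series, since $N_\ell<D\omega$ for $\ell<\ell^*$.

If $H=1$, the map $t\mapsto\xi(t)$ is Lipschitz into the Hilbert space $L^2(P;\mathbb R^q)$. It is therefore the integral of a derivative $\dot\xi$ with $E|\dot\xi(t)|^2\le2\kappa^2\omega^2$ almost everywhere. For $s,t$ in a cell $I$ of level $\ell$,

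$$E\{u^\top\xi(t)-u^\top\xi(s)\}^2\le N_\ell^{-1}\int_IE(u^\top\dot\xi)^2.$$

Since $\pi(I)\le\kappa/N_\ell$, the matrix $\Lambda_0=\kappa^2\int_0^1E(\dot\xi\dot\xi^\top)\,dt$ has the claimed properties.

Thus $\Lambda_0$ is feasible in (5), and

$$\operatorname{tr}\hat\Lambda\le C\omega^2,\qquad\Gamma_\ell\preceq N_\ell^{-2}\hat\Lambda+2\tau I\quad(\ell<\ell^*). \tag{S6}$$

An eigenvalue $\lambda$ of level $\ell\ge1$ satisfies $\sqrt\lambda>2^{\ell-1}LM$. So $\sum_{\ell\ge1}4^\ell q_\ell\le4\operatorname{tr}\hat\Lambda/(LM)^2$. Part (c) follows from (S1), (S4) and (S6).

**Design A, part (a).** Let $\mathbb L=L^2(P\otimes\pi)$ be the space of square integrable random functions of time. Let $P_\ell$ replace such a function by its $\pi$-average on each cell of level $\ell$. The $P_\ell$ are increasing orthogonal projections on $\mathbb L$.

For $t$ in a cell $I$ of level $\ell$, put $\pi_\ell(t)=N_\ell\pi(I)$. Then $\pi_\ell\ge\kappa^{-1}$ and $|\pi_\ell-\pi|\le\kappa/N_\ell$. Writing each within-cell variance as half a mean squared difference gives

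$$u^\top\Gamma_\ell u=\big\|\pi_\ell^{1/2}(I-P_\ell)u^\top\xi\big\|_{\mathbb L}^2\ge\kappa^{-1}\|(I-P_\ell)u^\top\xi\|_{\mathbb L}^2. \tag{S7}$$

Fix $v$, and put $v_\ell=\Pi_\ell v$ and $v_{\le\ell}=v_0+\dots+v_\ell$. We have the orthogonal decomposition

$$v^\top\xi-\sum_\ell P_\ell(v_\ell^\top\xi)=(I-P_{\ell^*})v^\top\xi+\sum_{\ell<\ell^*}(P_{\ell+1}-P_\ell)v_{\le\ell}^\top\xi .$$

Since $\|(P_{\ell+1}-P_\ell)f\|_{\mathbb L}\le\|(I-P_\ell)f\|_{\mathbb L}$, bounds (S5)–(S7) show that its squared norm is at most

$$\kappa^4D^{-2H}|v|^2+\kappa\sum_{\ell<\ell^*}N_\ell^{-2}v_{\le\ell}^\top\hat\Lambda v_{\le\ell}+2\kappa\tau\ell^*|v|^2.$$

Expand the middle sum in the eigenbasis of $\hat\Lambda$. An eigenvector of level $\ell_0<\ell^*$ with eigenvalue $\lambda$ receives weight at most $\lambda\sum_{\ell\ge\ell_0}N_\ell^{-2}\le4/(3D^2)$. Eigenvectors of level $\ell^*$ receive none. So the sum is at most $4|v|^2/(3D^2)$.

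Define the instrument

$$Z(t)=\sum_\ell\Pi_\ell\int K_{N_\ell}(s,t)\xi(s)\pi(s)\,ds,\qquad\text{so that}\qquad v^\top Z=\sum_\ell\pi_\ell\,P_\ell(v_\ell^\top\xi).$$

Using the preceding bounds and $\sum_\ell\kappa/N_\ell\le2\kappa/D$, we obtain

$$\|v^\top Z-\pi\,v^\top\xi\|_{\mathbb L}\le C_\kappa\{D^{-H}+(\tau\ell^*)^{1/2}\}|v|, \tag{S8}$$

where $C_\kappa$ depends only on $\kappa$.

Now $v^\top Av=\langle v^\top Z,v^\top\xi\rangle_{\mathbb L}$, and $\langle\pi\,v^\top\xi,v^\top\xi\rangle_{\mathbb L}\ge|v|^2/(2\kappa^2)$ by (S2). Choose $D$ large in terms of $\kappa$ and $H$. Since $\tau\ell^*\to0$, (S8) gives $v^\top Av\ge|v|^2/(4\kappa^2)$ for large $n$. It also gives $\|v^\top Z\|_{\mathbb L}\le C|v|$.

By Assumption 2, $E\mathbf b=\int h\hat w\pi'$ with $h(t)=E\{Z(t)U(t)\}$. Here $\sup|h|\le C(\ell^*+1)$. Lemma 3 and (S1) give $|E\mathbf b-\int h\pi|\le C\eta$. Finally, by (S3),

$$\Big|v^\top\Big(\int h\pi-A\theta\Big)\Big|=|\langle v^\top Z,R\rangle_{\mathbb L}|\le C\eta|v|.$$

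This proves (a).

**Design B.** Since $\hat w\pi'\ge c$, we have $A\succeq c\Sigma$. Also $E\mathbf b-A\theta=\int h\hat w\pi'$, where

$$h(t)=\int K_N(s,t)\,E\big[\xi(s)\{U(t)-U(s)+R(s)\}\big]\pi(s)\,ds$$

is bounded. By Lemma 3, we may replace $\hat w\pi'$ by $\pi$ with error at most $C\eta$. The term containing $R$ is at most $C\eta$.

By symmetry, with $S,S'$ independent draws from $\pi$, the remaining term is

$$-\tfrac12E\big[K_N(S,S')\{\xi(S)-\xi(S')\}\{U(S)-U(S')\}\big].$$

Assumptions 2 and 5 give $\|U(s)-U(t)\|_2\le\kappa\sqrt p\,|s-t|^H$. By (S2), the norm of this term is at most $Cpd^aN^{-2H}\le Cd^{-k}\le C\eta$. This proves (a). Part (c) follows from (S1) and

$$\sqrt{gd}\,\frac NL\le C\frac{\sqrt g\,p^{1/(2H)}}L\,\eta^{-1/(2k)-(a+k)/(2kH)}\le Cn\eta^2.$$

**Design C.** Here $A=\Sigma$ and $E\mathbf b-A\theta=E\{\xi(S_1)R(S_1)\}$. Parts (a) and (c) follow from (S1)–(S3). ∎

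### S3 | Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Proposition 1(b) and (c), Lemma 1 applies to $\mathbf A$ with $\bar\sigma=2^{\ell^*}\sigma$. With part (a), it follows that with high probability $\|\check A^{-1}\|\le C$, and that $B=I-\check A^{-1}A$ satisfies $\|B\|\le C\tau$.

Put $\theta^*=A^{-1}E\mathbf b$, so that $|\theta^*-\theta|\le C\eta$. Recursion (6) becomes

$$\vartheta_j-\theta^*=B(\vartheta_{j-1}-\theta^*)+\check A^{-1}\zeta_j,\qquad\zeta_j=(\bar{\mathbf b}_j-E\mathbf b)-(\bar{\mathbf A}_j-A)\vartheta_{j-1}.$$

The $\zeta_j$ are martingale differences. Therefore $|E\hat\theta-\theta^*|\le C\tau^{J_0}\le Cn^{-1/2}$, which proves the bias bound.

By Proposition 1(b), for a unit vector $u$ in the range of $\Pi_\ell$,

$$E(u^\top\zeta_j)^2\le C(1+E|\vartheta_{j-1}|^2)\,2^\ell\sigma/n.$$

We have $q2^{\ell^*}\sigma/n\le C$, and $J_0$ is fixed. Induction on $j$ thus gives $E|\vartheta_j|^2\le C$.

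Put $\Psi_j=(n/\sigma)\operatorname{cov}(\zeta_j)$. By the Cauchy–Schwarz inequality, $\|\Pi_\ell\Psi_j\Pi_{\ell'}\|\le C2^{(\ell+\ell')/2}$, and this block has rank at most $q_\ell$. With $\Pi_+=I-\Pi_0$, it follows that

$$\Psi_j\preceq CI+2\Pi_+\Psi_j\Pi_+,\qquad\|\Pi_+\Psi_j\Pi_+\|_F^2\le C\sum_{1\le\ell'\le\ell}2^{\ell+\ell'}q_\ell\le C\sum_{\ell\ge1}4^\ell q_\ell .$$

The covariance of $\hat\theta$ is $(\sigma/n)\sum_jB_j\Psi_jB_j^\top$, where $B_j=B^{J_0-j}\check A^{-1}$ has bounded norm. Hence

$$\operatorname{cov}(\hat\theta)\preceq(C\sigma/n)(I+\Omega)\quad\text{for some }\Omega\succeq0\text{ with }\|\Omega\|_F^2\le C\sum_{\ell\ge1}4^\ell q_\ell.$$

The Frobenius norm is monotone on positive semidefinite matrices, and the groups are disjoint. So, by Proposition 1(c),

$$\sum_{G\in\mathcal G}\|\operatorname{cov}(\hat\theta_G)\|_F^2\le C\sigma^2n^{-2}(gd+\|\Omega\|_F^2)\le C\eta^4. \qquad ∎$$

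*Proof of Theorem 2.* Condition on folds 1–4, on the event of Theorem 1. Put $\mu=E\hat\theta$ and $s_G=\|\operatorname{cov}(\hat\theta_G)\|_F$. The two inner products in (7) are independent. Each has mean $|\mu_G|^2$ and variance at most $2s_G|\mu_G|^2+s_G^2$.

If $\Delta_G=0$, then $\beta_r=0$ for $r\in G$ in the norm $V_r$. By the tail bound in the proof of Lemma 2, the sum of $|\theta_G|^2$ over all such groups is at most $2\kappa^2\eta^2$. The bias bound then gives $\sum_{G:\Delta_G=0}|\mu_G|^2\le C\eta^2$. For large $c_\alpha$, Chebyshev's inequality bounds the probability of any false rejection by

$$2\sum_{G:\Delta_G=0}\frac{2s_G|\mu_G|^2+s_G^2}{(c_\alpha\eta^2/2)^2}\le\frac C{c_\alpha^2}.$$

By (S3) and the bias bound, we can choose $C_\alpha$ so that $\Delta_G\ge C_\alpha\eta$ implies $|\mu_G|^2\ge2c_\alpha\eta^2$. For such a group, one inner product fails to exceed the threshold with probability at most

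$$\frac{8s_G}{|\mu_G|^2}+\frac{4s_G^2}{|\mu_G|^4}\le\frac{Cs_G}{c_\alpha\eta^2}.$$

The group is missed only if both fail. The probability of missing any such group is therefore at most $C\sum_Gs_G^2/(c_\alpha^2\eta^4)\le C/c_\alpha^2$. Taking $c_\alpha$ and $n_0$ large completes the proof. ∎

### S4 | Proof of Theorem 3

We use the mixture method of Ingster and Suslina (2003) in the following form.

**Lemma 5.** *Let $v$ be uniform on $\{\pm q_0^{-1/2}\}^{q_0}$. Suppose that a one-to-one map, not depending on $v$, transforms one subject's data into $(O,W,y)$ with the following properties:*

- *$O$ has the same law under $P_0$ and every $P_v$.*
- *Given $O$, the pair $(W,y)$ is jointly Gaussian, with $W\sim N(0,I_{q_0})$ and $y\sim N(0,1)$.*
- *Its conditional cross-covariance is $0$ under $P_0$ and $c_Ov$ under $P_v$, where $c_O$ depends only on $O$ and $c_O^2\le1/2$.*

*If $x=nE(c_O^2)/\sqrt{q_0}\le1/2$, then $\chi^2(E_vP_v^n,P_0^n)\le6x$.*

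*Proof.* By Mehler's formula, the likelihood ratio is $\sum_{i\ge0}c_O^ih_i(v^\top W)h_i(y)$, where the $h_i$ are the orthonormal Hermite polynomials. Given $O$, the ratios for $v$ and $v'$ have inner product $(1-c_O^2v^\top v')^{-1}\le1+2c_O^2|v^\top v'|$.

Let $v'$ be an independent copy of $v$, and put $\zeta=\sqrt{q_0}\,v^\top v'$. Then $1+\chi^2\le E\exp(2x|\zeta|)$. As $\zeta$ is a normalized sum of independent signs, $E\exp|\zeta|\le2e^{1/2}<4$. By convexity, $\chi^2\le2x(E\exp|\zeta|-1)\le6x$. ∎

**A Gaussian family.** Take uniform visit times. Let $\rho>0$ be below a small constant, and in this section put $d=\lfloor\rho^{-1/k}/2\rfloor\asymp\rho^{-1/k}$.

Fix a smooth $f_0$ supported in $[0,1]$ with unit $L^2$ norm, and set $\phi(x)=\int f_0(y)f_0(y+x)\,dy$. Then $\phi$ vanishes outside $(-1,1)$, and $1-\phi(x)\le C\min(1,x^2)\le C|x|^{2H}$. Let $F,F'$ be independent centered Gaussian processes with covariance $\phi_{st}=\phi\{\bar\omega(s-t)\}$, where $\bar\omega>0$ is chosen below. Let $z^0=(z^0_{r\nu})$ and $\varepsilon_1,\dots,\varepsilon_L$ be further independent standard normal variables.

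For a finitely supported array $\gamma$ with $|\gamma|\le1$, put

$$z(t)=(I-\gamma\gamma^\top)^{1/2}z^0+\gamma F(t),\qquad\text{so that}\qquad\operatorname{cov}\{z(s),z(t)\}=I-(1-\phi_{st})\gamma\gamma^\top. \tag{S9}$$

Choose a possibly empty set $G_0$ of covariates on whose rows $\gamma$ vanishes. For $r\in G_0$, choose disjoint sets $\mathcal N_r$ outside $G_0$, of common size $h\ge1$. Define

$$x_{r'\nu}=z_{r'\nu}+h^{-1/2}z_{r\nu}\qquad(r\in G_0,\ r'\in\mathcal N_r,\ d<\nu\le2d),$$

and let $x=z$ in all other entries. Set $X_r(t)=\sum_\nu\nu^{-a}x_{r\nu}(t)e_\nu$.

At each time $z(t)$ is a standard normal array. The map $z\mapsto x$ and its inverse have norm at most $2$. Within each covariate, the $x_{r\nu}(t)$ are independent with variances in $[1,2]$. Hence Assumptions 3 and 4 hold with $\kappa=8$. Since $x(t)-x(s)=\gamma\{F(t)-F(s)\}$, Assumption 5 holds if

$$\bar\omega^{2H}\max_r\sum_\nu\nu^{-2a}\gamma_{r\nu}^2\le c_0, \tag{S10}$$

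where $c_0>0$ is an absolute constant.

Let $v=(v_{r\nu})$ be a unit vector indexed by $r\in G_0$ and $d<\nu\le2d$. Let $\bar v$ be the unit array with $\bar v_{r'\nu}=h^{-1/2}v_{r\nu}$ for $r'\in\mathcal N_r$, and zeros elsewhere. Define $\beta^v$ by

$$\langle\beta^v_r,e_\nu\rangle=-\rho\nu^av_{r\nu}\quad(r\in G_0),\qquad\langle\beta^v_{r'},e_\nu\rangle=\rho\nu^a\bar v_{r'\nu}\quad(r'\notin G_0),$$

for $d<\nu\le2d$, with all other coefficients zero. Direct substitution gives

$$\langle X(t),\beta^v\rangle=\rho\,\bar v^\top z(t),\qquad\Delta_{G_0}=\rho,\qquad\sum_r\|\beta_r^v\|_{\mathcal H}^2\le2\rho^2(2d)^{2k}\le2. \tag{S11}$$

**(i) The term $\eta_0$, in every design.** Take $G_0=\emptyset$ and $\gamma=0$, so that $X$ is constant in time. Let $W=(z^0_{r\nu})$ for $r\in G$ and $d<\nu\le2d$, so that $q_0=gd$.

Under $P_v$, take $\langle\beta_r,e_\nu\rangle=\rho\nu^av_{r\nu}$ on these indices and zero elsewhere, with $\epsilon_j=(1-\rho^2)^{1/2}\varepsilon_1$ for all $j$. Under $P_0$, take $\beta=0$ and $\epsilon_j=\varepsilon_1$ for all $j$. These models belong to $\mathcal P$, and $\Delta_G=\rho$ under $P_v$. All responses of a subject coincide. Lemma 5 applies with $y=Y_1$, $c_O=\rho$, and

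$$x=n\rho^2/\sqrt{gd}\le C(\rho/\eta_0)^{2+1/(2k)}.$$

**(ii) The term $\eta_A$.** Suppose that $1\in G$. If $p\ge2$, take $G_0=\{1\}$ and $h=p-1$. Let $v$ be the coordinate vector at $\nu=2d$, and put $\gamma=\bar v$ and $\beta=\beta^v$. If $p=1$, take $G_0=\emptyset$, let $\gamma$ be the coordinate vector at $(1,2d)$, and put $\beta_1=\rho(2d)^ae_{2d}$.

In both cases $\Delta_G\ge\rho$ and $\langle X(t),\beta\rangle=\rho F(t)$. Condition (S10) holds with $\bar\omega=c(pd^{2a})^{1/(2H)}$.

Let $P_1$ have this coefficient and errors $\varepsilon_j$. Let $P_0$ have the same covariate process, coefficient zero, and errors $\rho F'(T_j)+\varepsilon_j$. Given the times, the scans have the same law under both, and so do the responses. Under $P_0$, scans and responses are independent. The conditional Kullback–Leibler divergence is therefore the Gaussian mutual information

$$\frac12\log\frac{\det(I+\rho^2\Phi)}{\det\{I+\rho^2(\Phi-Q)\}}\le\frac{\rho^2}2\operatorname{tr}Q .$$

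Here $\Phi=(\phi_{T_jT_{j'}})$, and $Q$ is the covariance matrix of the conditional means $E\{F(T_j)\mid F(S_1),\dots,F(S_M)\}$. The inequality uses $0\preceq Q\preceq\Phi$.

We have $Q_{jj}\le1$, and $Q_{jj}=0$ unless some scan lies within $1/\bar\omega$ of $T_j$. Thus $E\operatorname{tr}Q\le2LM/\bar\omega$, and

$$\mathrm{KL}(P_1^n,P_0^n)\le nLM\rho^2/\bar\omega\le C(\rho/\eta_A)^{2+a/(kH)}.$$

**(iii) The term $\eta_B$.** Let $M=1$ and $g\le p/2$. Take $G_0=G$ and $h=\lfloor(p-g)/g\rfloor$, so that $gh\ge p/4$. Let $\bar u$ be the unit array with entries $(gh)^{-1/2}$ at $(r',1)$ for $r'\in\bigcup_r\mathcal N_r$. Put $\beta^0_{r}=\bar u_{r1}e_1$. Then $\beta^0$ vanishes on $G$, and $\langle X(t),\beta^0\rangle=\bar u^\top z(t)$.

Define positive numbers by

$$\gamma_1^2=\rho d^a,\qquad\gamma_2=\rho(1-\gamma_1^2)/\gamma_1,\qquad\gamma_0^2=\rho^2(1-\gamma_1^2)/\gamma_1^2 .$$

Then $\gamma_1^2\le\rho^{m/k}$ is small, and $\gamma_0^2,\gamma_2^2\le\rho d^{-a}$. For $v\in\{\pm(gd)^{-1/2}\}^{gd}$, consider the following models.

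| | $\gamma$ | $\beta$ | $\epsilon_j$ |
|---|---|---|---|
| $P_0$ | $\gamma_0\bar u$ | $\beta^0$ | $\sqrt2\rho F'(T_j)+\varepsilon_j$ |
| $P_v$ | $\gamma_1\bar v+\gamma_2\bar u$ | $\beta^0+\beta^v$ | $\rho F'(T_j)+\varepsilon_j$ |

In both, $\max_r\sum_\nu\nu^{-2a}\gamma_{r\nu}^2\le8\rho d^{-a}/p$. So (S10) holds with $\bar\omega=c(pd^a/\rho)^{1/(2H)}$. All these models belong to $\mathcal P$, with $\Delta_G=0$ under $P_0$ and $\Delta_G=\rho$ under $P_v$.

Under $P_v$, (S11) gives $U(t)=(\bar u+\rho\bar v)^\top z(t)$, and $\gamma^\top(\bar u+\rho\bar v)=\rho/\gamma_1$. Put $\chi_{st}=1-(1-\phi_{st})\gamma_0^2$. By (S9),

$$\operatorname{cov}\{z(s),U(t)\}=\chi_{st}\bar u+\rho\phi_{st}\bar v,\qquad\operatorname{cov}\{U(s),U(t)\}=\chi_{st}+\rho^2\phi_{st}.$$

Under $P_0$, the same formulas hold without their last terms. The errors make up the difference in the second formula, so the responses have the same covariance under all the models. The single scan $z(S_1)$ is a standard normal array under all of them.

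Condition on the times, and put $\tilde Y_j=Y_j-\chi_{S_1T_j}\bar u^\top z(S_1)$ and $\boldsymbol\phi=(\phi_{S_1T_j})_j$. The cross-covariance of $z(S_1)$ and $\tilde Y$ is $0$ under $P_0$ and $\rho\bar v\boldsymbol\phi^\top$ under $P_v$. The covariance $\Upsilon$ of $\tilde Y$ is common to all the models. Computing it under $P_0$ gives

$$\Upsilon\succeq I+2\rho^2\Phi\succeq I+2\rho^2\boldsymbol\phi\boldsymbol\phi^\top.$$

Rotate $\Upsilon^{-1/2}\tilde Y$ so that its first coordinate $y$ lies along $\Upsilon^{-1/2}\boldsymbol\phi$, using any rotation if $\boldsymbol\phi=0$. Put $W_{r\nu}=h^{-1/2}\sum_{r'\in\mathcal N_r}z_{r'\nu}(S_1)$ for $r\in G$ and $d<\nu\le2d$. Let $O$ consist of the times, the other rotated coordinates, and the part of $z(S_1)$ orthogonal to $W$. Lemma 5 applies with

$$c_O^2=\rho^2\boldsymbol\phi^\top\Upsilon^{-1}\boldsymbol\phi\le\frac{\rho^2|\boldsymbol\phi|^2}{1+2\rho^2|\boldsymbol\phi|^2}\le\frac12 .$$

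Since $E|\boldsymbol\phi|^2\le2L/\bar\omega$,

$$x\le\frac{2nL\rho^2}{\bar\omega\sqrt{gd}}\le C(\rho/\eta_B)^{\{4k+1+(k+a)/H\}/(2k)}.$$

**Conclusion.** In each of (i)–(iii), take $\rho$ to be a sufficiently small multiple of the minimum of $1$ and the corresponding rate. By Lemma 5 or Pinsker's inequality, the total variation distance between the null and the (mixed) alternative is less than $1-2\alpha$. No test can then have both error probabilities at most $\alpha$. This proves Theorem 3. ∎

### S5 | Proofs of the corollaries

Corollary 1 combines Theorem 3 with Theorem 2 for $\mathcal G=\{G\}$.

For the upper bound in Corollary 2, give the first covariate a single score coordinate. It has no truncation error and no variation in time. Lemma 2 and Sections S2–S3 therefore hold as written, with $q\le pd$. For bounded $L$ and $M$ we have $\eta\asymp\eta_A$.

For the lower bound, use construction (ii) with $X_1=z_{1,2d}$ and $\beta_1=-\rho$, leaving the other covariates and coefficients unchanged. This $X_1$ is standard normal, and it is constant in time because $\gamma$ vanishes on the first row. The signal is still $\rho F(t)$, so the divergence bound is unchanged.

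Finally, a uniformly root-$n$ consistent estimator of $\beta_1$ would give $\eta^*_{\{1\}}=O(n^{-1/2})$. This contradicts the lower bound, because $k/(2k+a/H)<1/2$. ∎
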